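# Exact Limits of Robust $H_\infty$ Filtering for Differential-Algebraic Systems with a Small Time-Varying Error in the Mass Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far robust $H_\infty$ filtering of Lipschitz differential-algebraic systems can be extended to small errors in a singular mass matrix $E$. The nominal system is regular, impulse free and stable. The error preserves the rank, has norm at most $\delta$ and varies at a rate of at most $\nu>0$. The nonlinearities are unknown to the filter and have $\mathcal L_2$ gain at most $\gamma$. We give four linear matrix inequalities (LMIs) that do not involve $\delta$. If they are feasible, a linear filter of order $\operatorname{rank}E$ attains the attenuation level $\mu$ for all sufficiently small $\delta$. Conversely, if any causal filter attains $\mu$ for some $\delta>0$, they are feasible after an arbitrarily small relaxation of $\gamma$ and $\mu$. For $\gamma>0$ the converse allows nonlinearities with memory, and for $\gamma=0$ it requires two rank conditions. The largest admissible $\gamma$ is characterized explicitly and decays as $1/\nu$. The stability margin for memoryless time-varying nonlinearities has the same order. Without a rate bound, therefore, no positive Lipschitz constant is admissible, however small the error in $E$.

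*Keywords:* Robust Filtering, Descriptor Systems, Uncertain Mass Matrix, Lower Bounds, Linear Matrix Inequalities

## 1. Introduction

Models of circuits and constrained mechanisms combine differential and algebraic equations, so their mass matrix $E$ is singular. Its entries are physical parameters and are seldom known better than the other data of the model. Nevertheless, estimators for nonlinear descriptor systems are normally designed for an exact $E$. This is the case for the Lipschitz observers in [12, 5], the $H_\infty$ filters in [2, 1] and the recent functional filters in [15]. In [1], Abbaszadeh maximizes the admissible Lipschitz constant at a prescribed attenuation level, under time-varying uncertainty in the other realization matrices. That paper leaves uncertainty in $E$ as an open problem.

Perturbations of $E$ have mostly been studied in connection with stability. References [7, 3] give stability radii for constant perturbations, and [11] treats robust stabilization. The closest work known to us is [4], where time-varying perturbations of the leading coefficient are required to preserve its kernel. It is also known that a moving kernel can make solutions sensitive to derivatives of the data [9]. To our knowledge, the best filtering performance available when the kernel moves has not been determined.

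**Three aspects of mass uncertainty.** We consider rank-preserving errors with $\|\Delta E(t)\|\le\delta$ and $\|\Delta\dot E(t)\|\le\nu$. Under the standing assumptions of Section 2, we prove the following.

- **Synthesis.** Four LMIs yield a linear filter of order $\operatorname{rank}E$ that works for all sufficiently small $\delta$.
- **Lower bound.** For every $\delta>0$, no causal filter improves on these LMIs, whether it is nonlinear, adaptive or infinite-dimensional. We prove this for unknown nonlinearities described by an $\mathcal L_2$ gain, and for linear plants under two rank conditions.
- **Loss of robustness.** The admissible Lipschitz constant is of order $1/\nu$ for large $\nu$ and small $\delta$, even for memoryless time-varying nonlinearities. The uncertainty model of [1] has no rate bound. Extended to all small rank-preserving errors in $E$, it admits no positive Lipschitz constant.

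These effects have a common cause. The algebraic variables can oscillate arbitrarily fast. If the kernel of the mass matrix oscillates in step with them, the product has a nonzero mean that drives the differential variables. The size of this drive depends on $\nu$ and not on $\delta$.

Our proofs borrow the averaging of oscillating products [10], time-sharing in the lossless S-procedure [13], the use of trajectories with zero measurement [14], and the elimination of design variables [8].

Section 2 states the problem. Section 3 constructs the filter, and Section 4 proves the lower bound. Section 5 computes the admissible Lipschitz constant. Section 6 revisits the example of [1], and Section 7 concludes.

## 2. Preliminaries and Problem Statement

Consider the system

$$
(\Sigma):\quad (E+\Delta E(t))\dot x=Ax+\phi+Bw,\qquad y=Cx+\psi+Dw,\qquad z=Hx,
$$

with $x\in\mathbb R^n$ and disturbance $w\in\mathcal L_2[0,\infty)$. Throughout, $0<r=\operatorname{rank}E<n$, the pair $(E,A)$ is regular, impulse free and stable, and $B\ne0$, $H\neq0$. We write $p=(\phi,\psi)$ and $v=(p,w)$. The Euclidean norm is $|\cdot|$, and the norm of $\mathcal L_2[0,t]$ is $\|\cdot\|_t$.

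The signal $p$ is unknown to the filter and satisfies

$$
\|p\|_t\le\gamma\|x\|_t\qquad\text{for all }t\ge0. \tag{1}
$$

This covers $\phi=\Phi(x,u)$ and $\psi=\Psi(x,u)$ when these functions vanish at $x=0$ and have Lipschitz constants with $\gamma_1^2+\gamma_2^2\le\gamma^2$, as in [1]. It also covers norm-bounded errors in $A$ and $C$, and nonlinearities with memory.

Let $\mathcal M(\delta,\nu)$ be the set of Lipschitz matrix functions satisfying

$$
\|\Delta E(t)\|\le\delta,\qquad \|\Delta\dot E(t)\|\le\nu,\qquad \operatorname{rank}(E+\Delta E(t))=r .
$$

The rank must be restricted, because an arbitrarily small constant error that raises it can create an unstable eigenvalue near infinity [7].

The algebraic variables are no smoother than $w$, so we interpret

$$
(E+\Delta E)\dot x=\tfrac{d}{dt}\big[(E+\Delta E)x\big]-\Delta\dot E\,x,
$$

where $x$ is locally square integrable and $(E+\Delta E)x$ is absolutely continuous. A solution *starts at rest* if $(E+\Delta E)x$ vanishes at $t=0$.

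After orthogonal changes of coordinates, which preserve all the bounds above, we have $E=\operatorname{diag}(E_1,0)$ with $E_1$ invertible. Partition $x$ and $A$ accordingly, and put $\Pi=\operatorname{diag}(I_r,0)$. Since the pair is impulse free,

$$
a=\sigma_{\min}(A_{22})>0 .
$$

We will use an auxiliary system with a known mass matrix and an additional input:

$$
(\Sigma_a):\quad \tfrac{d}{dt}(Ex)=Ax+\phi+Bw+d,\qquad d\in\operatorname{ran}E\cong\mathbb R^r,
$$

with the same $y$ and $z$. Put $\xi=x_1$ and $\eta=(\xi,v,d)$. Solving the algebraic equations gives

$$
x=G_0\xi+Gv,\qquad \dot\xi=f(\eta)=A_0\xi+B_0v+E_1^{-1}d,\qquad y=C_0\xi+D_0v. \tag{2}
$$

Here $A_0$ is Hurwitz and $\operatorname{ran}G=\ker E$. We denote by $G_w$ and $D_w$ the blocks of $G$ and $D_0$ that multiply $w$. Through (2), we regard $x$, $y$ and $z$ as linear functions of $\eta$.

### 2.1 Filter Structure

A *causal filter* is any map $y\mapsto z_F$ such that, for every $t$, the restriction of $z_F$ to $[0,t]$ depends only on that of $y$. No continuity or finite dimensionality is assumed. The filters that we construct have the form

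$$
\dot{\hat\xi}=A_F\hat\xi+B_Fy,\qquad z_F=C_F\hat\xi+D_Fy,\qquad \hat\xi\in\mathbb R^r,\quad \hat\xi(0)=0. \tag{3}
$$

With $n-r$ trivial algebraic equations appended, they belong to the framework of [1].

### 2.2 Disturbance Attenuation Level

Let $e=z-z_F$. A filter *attains the level $\mu$ for $(\gamma,\delta,\nu)$* if

$$
\|e\|_{\mathcal L_2}\le\mu\|w\|_{\mathcal L_2}
$$

for every $\Delta E\in\mathcal M(\delta,\nu)$ and every solution of $(\Sigma)$ that starts at rest and satisfies (1).

Besides the bounded real lemma [6], we need two known results.

**Lemma 1** [6, 8]. *Let $Q$ be a quadratic form and let $M_1,M_2$ be linear maps on a finite-dimensional space. Suppose that $Q$ is negative definite on $\ker M_1$.*

*(i) The form $Q(\eta)-c|M_1\eta|^2$ is negative definite for large $c$.*

*(ii) If $Q$ is also negative definite on $\ker M_2$, then $Q(\eta)-2(M_1\eta)^T\Theta M_2\eta$ is negative definite for some matrix $\Theta$.*

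**Lemma 2** [16]. *Consider a controllable linear system with state $\xi$, and a quadratic form $\pi$ in its state and input. Take the supremum of $\int\pi$ over trajectories of finite duration, with piecewise continuous input, that lead from $\xi_0$ to $0$. If it is finite for all $\xi_0$, it equals $\xi_0^TP\xi_0$ for a symmetric $P$, and $2\xi^TP\dot\xi+\pi\le0$ for all states and inputs. The same holds for trajectories from $0$ to $\xi_0$, with the supremum written as $-\xi_0^TP\xi_0$.*

## 3. $H_\infty$ Filter Synthesis

Define

$$
q(\eta)=\sigma\big(\gamma^2|x|^2-|p|^2\big)-\mu^2|w|^2 .
$$

We say that $\mathrm{LMI}(\gamma,\mu,\nu)$ is *feasible* if there are scalars $\sigma,\theta>0$ and symmetric matrices $X>Y>0$ such that, for $\eta\ne0$,

$$
2\xi^TYf+q-\theta|d|^2<0\qquad\text{for all }\eta, \tag{L1}
$$

$$
2\xi^TXf+q+|z|^2-\theta|d|^2<0\qquad\text{whenever } y=0, \tag{L2}
$$

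$$
q+\theta\nu^2|x|^2<0\qquad\text{whenever }\xi=0,\ d=0, \tag{L3}
$$

$$
q+|z|^2+\theta\nu^2|x|^2<0\qquad\text{whenever }\xi=0,\ d=0,\ y=0. \tag{L4}
$$

Each condition says that a quadratic form is negative definite on a fixed subspace. They are therefore strict LMIs in $X,Y,\sigma,\theta$ and $\mu^2$.

**Theorem 1.** *Suppose that $\mathrm{LMI}(\gamma,\mu,\nu)$ is feasible. Then there are $\delta>0$ and a stable filter (3) that attains the level $\mu$ for $(\gamma,\delta,\nu)$. For $w=0$ and arbitrary initial conditions, every solution satisfying (1) has $x,e\in\mathcal L_2$. If in addition $|p(t)|\le\gamma|x(t)|$ for all $t$, then $x$, $\hat\xi$ and $e$ tend to zero.*

**Proof.** *Step 1: the feedthrough.* On the space of vectors $(0,v,0)$, the form in (L3) is negative definite. Split this space into the subspace $\{y=0\}$ and its orthogonal complement with respect to that form. Since $y$ is injective on the complement, there is a matrix $K$ with $Ky=z$ there. Applying (L4) to the first summand and (L3) to the second gives

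$$
q+|z-Ky|^2+\theta\nu^2|x|^2<0\qquad\text{for }\eta=(0,v,0)\ne0 . \tag{4}
$$

*Step 2: the dynamics.* Let $Q_1$ denote the form in (L1), as well as its symmetric bilinear form. For each $\hat\xi$, there is a unique $\hat\eta$ with first component $\hat\xi$ that is $Q_1$-orthogonal to $\{\xi=0\}$. It depends linearly on $\hat\xi$. By orthogonality, there is a matrix $S$ such that

$$
Q_1(\hat\eta,\eta')=\xi'^TS\hat\xi\qquad\text{for all }\eta'=(\xi',v',d').
$$

Put $Z=X-Y>0$ and

$$
Q_2(\eta)=2\xi^TXf+q+|z-Ky|^2-\theta|d|^2 .
$$

This form is negative definite on $\{y=0\}$ by (L2), and on $\{\xi=0\}$ by (4). By Lemma 1(ii), $Q_2(\eta)-2\xi^TZLy$ is negative definite for some $L$. Define the filter by

$$
\dot{\hat\xi}=f(\hat\eta)+Z^{-1}S\hat\xi+L\big(y-y(\hat\eta)\big),\qquad z_F=z(\hat\eta)+K\big(y-y(\hat\eta)\big).
$$

Connect it to $(\Sigma_a)$. With $\eta'=\eta-\hat\eta$ and $V=\xi^TY\xi+\xi'^TZ\xi'$, the terms containing $S$ cancel, and

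$$
\dot V+|e|^2+q-\theta|d|^2=Q_1(\hat\eta)+Q_2(\eta')-2\xi'^TZL\,y(\eta'). \tag{5}
$$

The right side is negative definite in $(\hat\xi,\eta)$. Setting $v=0$ and $d=0$ shows that the cascade is stable.

*Step 3: a frequency-weighted bound.* Let $W(s)=s/(s+\Omega)$. We claim that for some $\epsilon,\Omega>0$, the harmonic responses of the cascade satisfy

$$
|e|^2+q+\theta\big(\nu^2|W(i\omega)x|^2-|d|^2\big)\le-\epsilon\big(|v|^2+|d|^2\big) \tag{6}
$$

at every frequency $\omega$.

As $|\omega|\to\infty$, the transfer functions to $\xi$ and $\hat\xi$ vanish. Hence (4) and $|W|\le1$ give (6) for $|\omega|\ge\omega_0$, with $\omega_0$ independent of $\Omega$. For $|\omega|\le\omega_0$, identity (5) gives (6) without the term containing $W$. That term is absorbed for large $\Omega$, since $|W(i\omega)|\le\omega_0/\Omega$. This proves the claim.

All negative terms in (6) involve only inputs. By Parseval's identity and truncation of the inputs, (6) therefore holds in integrated form on every $[0,t]$. The cascade has finite gain from $(v,d)$ to $x$, and its free response decays exponentially. After reducing $\epsilon$, we obtain

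$$
\begin{aligned}
\|e\|_t^2&+\sigma\big(\gamma^2\|x\|_t^2-\|p\|_t^2\big)+\theta\big(\nu^2\|Wx\|_t^2-\|d\|_t^2\big)+\epsilon\big(\|x\|_t^2+\|v\|_t^2\big)\\
&\le\mu^2\|w\|_t^2+c\big(|\xi(0)|^2+|\hat\xi(0)|^2\big).
\end{aligned} \tag{7}
$$

In the rest of this proof, $c$ denotes constants independent of $t$, $\delta$ and the solution.

*Step 4: the perturbed system.* Take a solution of $(\Sigma)$. Let $N$ consist of the first $r$ rows of $\Delta E$, and put

$$
m=E_1x_1+Nx,\qquad R=(R_1,R_2)=Ax+\phi+Bw .
$$

For small $\delta$, the rank condition makes the last $n-r$ rows of $E+\Delta E$ equal to $\Lambda$ times its first $r$ rows, where $\Lambda=\Delta E_{21}(E_1+\Delta E_{11})^{-1}=O(\delta)$. The state equation is thus equivalent to

$$
\dot m=R_1+\dot Nx,\qquad R_2=\Lambda R_1 . \tag{8}
$$

Let $\ell=x-Wx$, so that $\dot\ell=\Omega Wx$ and $\ell(0)=0$. Define

$$
\chi=(E_1^{-1}N\,Wx,\,0),\qquad x^\circ=x+\chi,\qquad d=(\dot N-\Omega N)\,Wx,
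$$

$$
\phi^\circ=\phi-A\chi-(0,\Lambda R_1),\qquad \psi^\circ=\psi-C\chi .
$$

Then $E_1x_1^\circ=m-N\ell$ has derivative $R_1+d$, while $Ax^\circ+\phi^\circ+Bw=(R_1,0)$. Hence $(x^\circ,p^\circ,w,d)$ is a trajectory of $(\Sigma_a)$ with the same measurement $y$. Moreover,

$$
\|x^\circ-x\|_t+\|p^\circ-p\|_t\le c\delta\big(\|x\|_t+\|v\|_t\big),\qquad \|d\|_t\le(\nu+\Omega\delta)\|Wx\|_t .
$$

Apply (7) to this trajectory. Using (1) and the stability of the filter, we get

$$
\|e\|_t^2+(\epsilon-c\delta)\big(\|x\|_t^2+\|v\|_t^2\big)\le\mu^2\|w\|_t^2+c\big(|m(0)|^2+|\hat\xi(0)|^2\big).
$$

For $c\delta<\epsilon$, this proves the attenuation bound and square integrability.

If $w=0$, then $m$, $\hat\xi$ and their derivatives belong to $\mathcal L_2$, so $m$ and $\hat\xi$ tend to zero. Condition (L3) implies $\gamma<a$. Under the pointwise bound on $p$, the second equation of (8) then gives $|x|\le c|m|$ for small $\delta$. Thus $x$ and $e$ also tend to zero. $\blacksquare$

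**Remark 1.** Conditions (L1) and (L2) describe a filtering problem in which $d$ has price $\theta$. Conditions (L3) and (L4) say that fast oscillations of the algebraic variables cannot produce $d$ at a lower price.

## 4. A Lower Bound for All Causal Filters

We first show that the input $d$ can be produced by an arbitrarily small error in the mass matrix. We use the following form of the Riemann–Lebesgue lemma. If $g\in\mathcal L_1[0,T]$ and $F$ is bounded and periodic with mean $\bar F$, then

$$
\int_0^t g(\tau)F(\tau/h)\,d\tau\ \longrightarrow\ \bar F\int_0^t g(\tau)\,d\tau\qquad\text{uniformly on }[0,T]\text{ as }h\to0. \tag{9}
$$

**Lemma 3.** *Let $(\bar x,\bar v,d)$ be a bounded trajectory of $(\Sigma_a)$ on $[0,T]$ that starts at rest and has measurement $\bar y$. Let $\rho\ge|d|/\nu$ be bounded and measurable. Let $U$ be a bounded periodic function with mean zero and $|GU|\equiv1$. Put*

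$$
\tilde v(t)=\rho(t)U(t/h),\qquad \tilde x=G\tilde v .
$$

*Then there are functions $\Delta E$ and $\zeta$, tending uniformly to zero as $h\to0$, with $\|\Delta\dot E\|\le\nu$ and $\operatorname{rank}(E+\Delta E)=r$, such that*

$$
x=\bar x+\tilde x+\zeta,\qquad p=\bar p+\tilde p-(A\zeta,C\zeta),\qquad w=\bar w+\tilde w
$$

*solves $(\Sigma)$ from rest. Its measurement is exactly $y=\bar y+D_0\tilde v$.*

**Proof.** Set $\Delta E(0)=0$ and $\Delta\dot E=d\,\tilde x^T/\rho^2$, interpreted as zero where $\rho=0$. Then $\|\Delta\dot E\|\le\nu$ and $\Delta\dot E\,\tilde x=d$. Only the upper right block of $\Delta E$ is nonzero, so the rank is preserved.

By the definition of $G$, the vector $\tilde R=A\tilde x+\tilde\phi+B\tilde w$ lies in $\operatorname{ran}E$. Define $\zeta\perp\ker E$ by

$$
E\zeta=\int_0^t\big(\tilde R+\Delta\dot E\,\bar x\big)\,d\tau-\Delta E\,(\bar x+\tilde x).
$$

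Both $\Delta E$ and $\zeta$ tend to zero by (9). Since $\Delta E\,\zeta=\Delta\dot E\,\zeta=0$, we have

$$
(E+\Delta E)x=E\bar x+\int_0^t\big(\tilde R+\Delta\dot E\,\bar x\big)\,d\tau .
$$

Differentiate and subtract $\Delta\dot E\,x=\Delta\dot E\,\bar x+d$. The result is $A\bar x+\bar\phi+B\bar w+\tilde R$, which equals $Ax+\phi+Bw$. The formula for $y$ follows by substitution. $\blacksquare$

**Theorem 2.** *Let $\delta>0$ and $\nu>0$, and suppose that some causal filter attains the level $\mu$ for $(\gamma,\delta,\nu)$.*

*(a) If $\gamma>0$, then $\mathrm{LMI}(\gamma',\mu',\nu)$ is feasible for all $0\le\gamma'<\gamma$ and $\mu'>\mu$.*

*(b) If $\gamma=0$, $G_w\ne0$ and $D_w$ has full row rank, then $\mathrm{LMI}(0,\mu',\nu)$ is feasible for all $\mu'>\mu$.*

**Proof.** Steps 1–5 prove (a), and Step 6 gives the changes needed for (b).

*Step 1: a convex cone.* An *episode* is a trajectory of $(\Sigma_a)$ on a compact interval, with piecewise continuous inputs and $\xi=0$ at both ends, together with an initial subinterval on which $y=0$. We call this subinterval its *silent part*. It may be empty. Assign to an episode the triple

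$$
J_0=\int_{\rm silent}|z|^2-\mu^2\int|w|^2,\qquad J_1=\int\big(\gamma^2|x|^2-|p|^2\big),\qquad J_2=-\int|d|^2 .
$$

Call a vector $v=(p,w)$ *silent* if $D_0v=0$. Assign to any vector $v$ the triple

$$
J_0=\mathbf 1_{\{D_0v=0\}}|HGv|^2-\mu^2|w|^2,\qquad J_1=\gamma^2|Gv|^2-|p|^2,\qquad J_2=\nu^2|Gv|^2 .
$$

All these quantities are homogeneous of degree two. Their finite sums therefore form a convex cone $\mathcal K\subset\mathbb R^3$.

We also need a *seed*: an episode with $d=0$ along which $\gamma^2\|x\|_t^2-\|p\|_t^2$ stays nonnegative and ends positive. To obtain one, apply a pulse $w$ with $Bw\ne0$ while $p=0$, and wait until $\xi$ is small. Then steer $\xi$ to zero in unit time through $\phi$, at a cost of order $|\xi|^2$.

*Step 2: a family of solutions.* We claim that $\mathcal K$ contains no point with $J_0,J_1,J_2>0$. Suppose that some episodes and vectors $v_j$ give such a point. Vectors with $Gv_j=0$ have nonpositive triples and may be discarded. At least one vector remains, because $J_2>0$.

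Concatenate the episodes into a *block*, adding a zero episode if there are none. Put $\Gamma=\sum_j|Gv_j|^2$. Since $J_2>0$, we can choose $\rho_0>0$ so that

$$
\rho^2=|d|^2/\nu^2+\rho_0^2\qquad\text{satisfies}\qquad\int_{\rm block}\rho^2=\Gamma .
$$

Let $U$ be periodic and take each of the two values $\pm v_j/|Gv_j|$ for a fraction $|Gv_j|^2/(2\Gamma)$ of its period. It has mean zero. By (9), for every even function $F$ that is homogeneous of degree two,

$$
\int_{\rm block}F\big(\rho(t)U(t/h)\big)\,dt\ \longrightarrow\ \sum_jF(v_j). \tag{10}
$$

Scale the seed so that its value of $J_1$ exceeds, by at least one, the total energy of $p$ in the episodes of a block and in the vectors $v_j$. Follow the seed by $k$ blocks, where

$$
kJ_0>\mu^2\|w_{\rm seed}\|_{\mathcal L_2}^2 ,
$$

and let $T$ be the total duration. Put $\rho=0$ during the seed.

Multiply each episode in each block by its own random sign. Multiply the silent values of $U$ by one further random sign. All signs are independent and uniform. Apply Lemma 3 to each of the finitely many outcomes. For small $h$, the resulting errors belong to $\mathcal M(\delta,\nu)$. Continue each solution beyond $T$ with $p=0$, $w=0$ and constant $\Delta E$, which (8) permits when $\Delta E$ is small.

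These solutions satisfy (1) for small $h$. During the seed, this holds by construction. Afterwards, (9) makes the integrals of products of barred and tilded signals vanish uniformly. By (10), each completed block adds $J_1>0$ to the limit of $\gamma^2\|x\|_t^2-\|p\|_t^2$. The choice of the seed keeps this limit at least one within every block.

*Step 3: the error of the filter.* The measurement is $\bar y+D_0\tilde v$. Its second term does not depend on any sign, since $\rho$ depends only on $|d|$. Its first term does not depend on the sign of an episode until the silent part of that episode has ended.

Write $\mathbb E$ for the average over the signs, and put $\bar z=H\bar x$, $\tilde z=H\tilde x$. Causality and independence give, for almost every $t$ in the blocks,

$$
\mathbb E\,|\bar z+\tilde z-z_F|^2\ \ge\ \mathbf 1_{\{t\text{ in a silent part}\}}|\bar z|^2+\mathbf 1_{\{D_0\tilde v=0\}}|\tilde z|^2 .
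$$

Integrating, and using (9), (10) and $\zeta\to0$, we find

$$
\liminf_{h\to0}\ \mathbb E\big(\|e\|_T^2-\mu^2\|w\|_{\mathcal L_2}^2\big)\ \ge\ kJ_0-\mu^2\|w_{\rm seed}\|_{\mathcal L_2}^2>0 .
$$

Some outcome therefore violates the level $\mu$. This contradiction proves the claim.

*Step 4: multipliers and storage functions.* Separate $\mathcal K$ from the open positive orthant. We obtain $\lambda,\sigma,\theta\ge0$, not all zero, with

$$
\lambda J_0+\sigma J_1+\theta J_2\le0\qquad\text{on }\mathcal K . \tag{11}
$$

If $\lambda=0$, the seed forces $\sigma=0$, and a vector with $Gv\neq0$ then forces $\theta=0$. Hence we may take $\lambda=1$.

Next, choose a smooth compactly supported $x$ with $Hx\not\equiv0$, and put $\phi=E\dot x-Ax$, $\psi=-Cx$, $w=0$, $d=0$. This is an entirely silent episode with $J_0>0$ and $J_2=0$. Thus $\sigma>0$.

For single vectors, (11) gives the nonstrict versions of (L3) and (L4). For single episodes, it reads

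$$
\int_{\rm silent}\big(q+|z|^2-\theta|d|^2\big)+\int_{\rm rest}\big(q-\theta|d|^2\big)\le0 . \tag{12}
$$

The input $d$ can steer $\xi$ along any smooth path, while $\psi$ can keep $y=0$. Both $(\Sigma_a)$ and its restriction to $y=0$ are therefore controllable linear systems.

Fix the state $\xi_0$ at the end of the silent part. The two parts of the episode can be chosen independently, so (12) shows that each integral has a finite supremum. By Lemma 2, these suprema are $-\xi_0^TX\xi_0$ and $\xi_0^TY\xi_0$, where $X$ and $Y$ satisfy the nonstrict versions of (L2) and (L1). Inequality (12) also gives $X\ge Y$.

*Step 5: strictness.* Replace $(\gamma,\mu,\sigma)$ by $(\gamma',\mu',\sigma')$, where $\sigma'>\sigma$ and $\sigma'\gamma'^2\le\sigma\gamma^2$. This lowers $q$ by at least a positive multiple of $|v|^2$. After a small increase in $\theta$, conditions (L3) and (L4) are strict, and (L1) and (L2) hold with a margin proportional to $|v|^2+|d|^2$.

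Let $P>0$ solve $A_0^TP+PA_0=-I$. Add $\epsilon P$ to $Y$ and $2\epsilon P$ to $X$. For small $\epsilon>0$, conditions (L1) and (L2) become strict and $X>Y$. Finally, (L1) with $v=0$ and $d=0$ gives $A_0^TY+YA_0<0$, so $Y>0$.

*Step 6: the case $\gamma=0$.* Use only episodes and vectors with $p=0$, and omit $J_1$ and the seed. The solutions from Lemma 3 now contain the unwanted term $p=-(A\zeta,C\zeta)$. We cancel it by adding a solution $(x',w')$ that starts at rest and has the same $\Delta E$, the input $p'=(A\zeta,C\zeta)$, and zero measurement.

To find this solution, consider the equations

$$
E_1x_1'+Nx'=m',\qquad R_2'=0,\qquad y'=0
$$

in the unknowns $(x',w')$. At $N=0$ they have full row rank, because $A_{22}$ is invertible and $D_w$ has full row rank. For small $h$, they can therefore be solved linearly in $(m',\zeta)$ with uniformly bounded coefficients. The remaining equation $\dot m'=R_1'+\dot Nx'$ then has coefficients bounded independently of $h$. Gronwall's inequality gives $x',w'\to0$ on $[0,T]$, so Step 3 is unaffected.

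In Step 4, the assumption $G_w\ne0$ gives $\lambda>0$, and $w$ replaces $\psi$ in keeping $y=0$. Step 5 makes all four inequalities strict on $\{p=0\}$. Lemma 1(i) then supplies $\sigma$. $\blacksquare$

**Corollary 1.** *Under the assumptions of Theorem 2(b),*

$$
\mu^2\ \ge\ \frac{|Hx|^2}{|w|^2+|Ax+Bw|^2/(\nu\|G_w\|)^2} \tag{13}
$$

*for every nonzero pair of vectors $(x,w)$ with $Cx+Dw=0$ and $Ax+Bw\in\operatorname{ran}E$.*

**Proof.** For $\mu'>\mu$, condition (L3) gives $\theta<\mu'^2/(\nu\|G_w\|)^2$. Evaluate (L2) at $p=0$ and $d=-(Ax+Bw)$, where $f=0$. Then let $\mu'\to\mu$. $\blacksquare$

**Remark 2.** Bound (13) applies to any class of unknown nonlinearities that contains zero. As $\nu\to\infty$, the differential equations disappear from it, and only the measurement and the algebraic constraints remain.

**Remark 3.** The errors used in the proof have the form $\Delta E(t)=\delta\,\Pi F(t)(I-\Pi)$ with $F^TF\le I$. This is the structure assumed for the other matrices in [1]. Such errors preserve both the rank and the range of $E$.

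## 5. Robustness Against Nonlinear Uncertainty

We now compute the largest $\gamma$ that is compatible with a finite attenuation level. Put

$$
\beta_\infty=\|(sE-A)^{-1}\Pi\|_\infty^{-1},\qquad \beta_0=\|A^{-1}\Pi\|^{-1}.
$$

**Proposition 1.** *For $\nu>0$, let $\gamma^*(\nu)$ be the supremum of all $\gamma\in[0,a)$ such that*

$$
\gamma\,\big\|(sE-A)^{-1}\operatorname{diag}(\kappa I_r,I_{n-r})\big\|_\infty<1,\qquad \kappa=\sqrt{1+\frac{\nu^2}{a^2-\gamma^2}} . \tag{14}
$$

*Consider the uncertainty class (1). If $\gamma<\gamma^*(\nu)$, the conclusions of Theorem 1 hold for some finite $\mu$ and some $\delta>0$. If $\gamma>\gamma^*(\nu)$, no causal filter attains a finite level for any $\delta>0$. Moreover,*

$$
\gamma^*(\nu)\le\frac{a\beta_\infty}{\nu},\qquad \lim_{\nu\to\infty}\nu\gamma^*(\nu)=a\beta_\infty .
$$

**Proof.** Restrict the LMIs to $w=0$ and put $\tau=\theta/\sigma$. In (L3) we have $x=(0,-A_{22}^{-1}\phi_2)$, so that condition is equivalent to

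$$
\gamma^2+\tau\nu^2<a^2 .
$$

By the bounded real lemma, (L1) is solvable exactly when the gain from $(p,\sqrt\tau\,d)$ to $\gamma x$ is less than one. The inputs $\phi_1$ and $d$ enter only through their sum. This gain is therefore the left side of (14) with $\kappa$ replaced by $\sqrt{1+1/\tau}$. It is continuous and nonincreasing in $\tau$, so a suitable $\tau$ exists exactly when $\gamma<a$ and (14) holds.

In that case, multiply $(Y,\sigma,\theta)$ by a large constant and choose $X>Y$ close to $Y$. Then (L2) and (L4) also hold on $\{w=0\}$, and Lemma 1(i) gives feasibility for large $\mu$. The left side of (14) increases with $\gamma$, so the first two assertions follow from Theorems 1 and 2(a).

The upper bound follows from $\kappa\ge\nu/a$. For $\gamma=c/\nu$, the left side of (14) tends to $c/(a\beta_\infty)$, which gives the limit. $\blacksquare$

The negative part of Proposition 1 uses nonlinearities with memory. The next result shows that neither memory nor nonsmooth solutions are responsible for the decay as $1/\nu$.

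**Proposition 2.** *Let $\delta>0$, $\nu>\beta_0$ and*

$$
\gamma>\frac{a\beta_0}{\nu-\beta_0}.
$$

*There are smooth periodic functions $\Delta E\in\mathcal M(\delta,\nu)$ and $\Delta A$, with $\|\Delta A(t)\|\le\gamma$, such that $(E+\Delta E)\dot x=(A+\Delta A)x$ has a nonzero smooth periodic solution.*

**Proof.** Choose a unit vector $\bar x$ such that $d=-A\bar x$ lies in $\operatorname{ran}E$ and $|d|=\beta_0$. Choose a unit vector $b\in\ker E$ with $|(I-\Pi)Ab|=a$. Let $g$ be smooth and periodic, with $|g|\le1$, mean zero and mean square $\lambda$ close to one. Put

$$
\rho=\frac{\beta_0}{\lambda\nu},\qquad \tilde x=\rho\,g(t/h)\,b,\qquad \Delta\dot E=\frac{\nu}{\beta_0}\,g(t/h)\,d\,b^T,\qquad\Delta E(0)=0 .
$$

Define $\zeta\perp\ker E$ by

$$
E\zeta=\int_0^t\big[\Pi A\tilde x-d+\Delta\dot E\,(\bar x+\tilde x)\big]\,d\tau-\Delta E\,(\bar x+\tilde x).
$$

The integrand has mean zero. Thus $\zeta$ and $\Delta E$ are smooth, periodic and of order $h$.

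The computation in Lemma 3 shows that $x=\bar x+\tilde x+\zeta$ satisfies

$$
(E+\Delta E)\dot x=Ax+\phi,\qquad \phi=-(I-\Pi)A\tilde x-A\zeta .
$$

For $\lambda$ close to one and $h$ small,

$$
\frac{|\phi|}{|x|}\le\frac{a\rho+O(h)}{1-\rho-O(h)}<\gamma .
$$

Take $\Delta A=\phi x^T/|x|^2$. $\blacksquare$

**Remark 4.** The stability requirement of [1] includes convergence of the plant state, which no filter can influence. As $\delta\to0$, the admissible constant for memoryless time-varying nonlinearities therefore lies between $\gamma^*(\nu)$ and $a\beta_0/(\nu-\beta_0)$ whenever $\nu>\beta_0$. The two bounds are asymptotically equal if $\beta_0=\beta_\infty$, which always holds for $r=1$. Without a rate bound, the constant is zero for every $\delta>0$.

## 6. Illustrative Example

The example of [1] has

$$
E=\begin{bmatrix}2&3\\4&6\end{bmatrix},\quad A=\begin{bmatrix}1&12\\-6&-15\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D=0.2,\quad H=\tfrac14I ,
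$$

and the admissible Lipschitz constant reported there is $0.9988$. We use these nominal matrices and let $p$ represent all uncertainty other than $\Delta E$.

The range of $E$ is spanned by $(1,2)$ and its kernel by $(3,-2)$. Direct computation gives

$$
(sE-A)^{-1}\frac1{\sqrt5}\begin{bmatrix}1&2\\2&-1\end{bmatrix}=\frac{1}{\sqrt5\,(54s+57)}\begin{bmatrix}39&15s+18\\-8&-10s-11\end{bmatrix},
$$

together with $a=54/\sqrt{65}$ and $\beta_0=\beta_\infty=57/\sqrt{317}$. In the limit $\delta\to0$, the admissible constant is thus asymptotic to $a\beta_0/\nu\approx21.44/\nu$, with or without memory.

The squared norm in (14) is at most $(317\kappa^2+89)/3249$. Hence $\gamma=1$ is admissible, at some finite level, for $\nu\le19$ and small $\delta$. On the other hand, Proposition 2 gives loss of asymptotic stability at $\gamma=0.99$ when $\nu=25$. For $\nu\ge25$, the value $0.9988$ is unattainable for every $\delta>0$.

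Now let $\gamma=0$. Here $G_w=(3,-2)^T/54$ and $D_w=23/90$, so Theorem 2(b) applies. The pairs in Corollary 1 are the multiples of $x=(-13,1)$, $w=65$, for which $Ax+Bw=(64,128)$. Bound (13) becomes

$$
\mu\ \ge\ \mu^*(\nu)=\frac{\sqrt{170}}{260}\,\frac{\nu}{\sqrt{\nu^2+\nu_0^2}},\qquad \nu_0=\frac{3456\sqrt5}{65\sqrt{13}}\approx32.97 .
$$

This bound is exact as $\delta\to0$. To see this, take $\mu>\mu^*(\nu)$, choose $\theta$ just below $\mu^2/(\nu\|G_w\|)^2$, and restrict the LMIs to $p=0$. Then (L3) holds, (L4) is vacuous, and (L1) holds for small $Y>0$.

The trajectories with $y=0$ are $(x,w)=\alpha(t)(-13,1,65)$, where $d=d_0(t)(1,2)$ and $23\dot\alpha=-64\alpha-d_0$. With the storage function $\xi^TX\xi=7360\,\theta\alpha^2$, the form in (L2) equals

$$
-5\theta(64\alpha+d_0)^2+\Big(\tfrac{170}{16}-65^2\mu^2-5\cdot64^2\,\theta\Big)\alpha^2 .
$$

It is negative definite because $\mu>\mu^*(\nu)$. Lemma 1(i) and Theorem 1 now give the required filter.

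## 7. Conclusions and Future Research Directions

For stable, impulse-free descriptor systems, the cost of a rank-preserving error in the mass matrix need not vanish with its size. In the limit of small errors, the cost is determined by the rate of variation. For the uncertainty class (1), and for linear plants under the conditions of Theorem 2(b), four LMIs give this limit exactly. Linear filters of order $\operatorname{rank}E$ approach it, and no causal filter does better.

Three questions remain outside our results.

***Errors of prescribed size.*** The lower bound holds for every $\delta>0$, but it is matched only as $\delta\to0$. We have not determined the optimal level for a given $\delta$.

***Memoryless or known nonlinearities.*** Theorem 2(a) does not exclude better filters when the nonlinearity is memoryless or known. For unknown memoryless nonlinearities, Corollary 1 and Proposition 2 still apply, but the exact trade-off between $\gamma$ and $\mu$ is not settled here.

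***Parasitic masses.*** Errors that raise the rank but have a known sign, such as small positive inertias, introduce additional fast dynamics and require a separate analysis.
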